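\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\declaretheorem[name=Theorem]{theorem}
\declaretheorem[name=Proposition]{proposition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\JD}{\mathrm{JD}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calS}{\mathcal{S}}

\title{The Limit of Language Model Alignment from One Derivative}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
KL-regularized alignment raises the expected reward of a language model while
keeping it near a base model. Monteiro Paes, Mackraz, Theobald and Danieli showed
that the optimal reward gain is the KL penalty times the Jeffreys divergence
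between the two models. Their proof, like the others we know, first needs the
optimization problem solved in closed form. We prove the theorem directly from
optimality. We move probability from one response to another, set the derivative
to zero, and average the resulting equation. The proof uses no partition function,
variational principle, convexity or Lagrange multiplier, and it covers unbounded
rewards and responses of unbounded length. With finitely many responses, optimality
along a single line already suffices. We also shorten the proofs of the same
authors' bounds on reward hacking and reward ensembling. In the ensembling bound,
the dependence on the inverse penalty improves from exponential to linear.
\end{abstract}

\section{Introduction}

Large language models are commonly \emph{aligned} before they are deployed: a reward
model scores their responses, and they are tuned to score higher
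\cite{stiennon,ouyang}. To protect what the base model $q$ has already learned, the
tuning pays a price $\lambda$ for each unit of KL divergence from $q$. It is natural
to ask how much reward the optimally aligned model $p$ gains.

Experiments suggested a gain of order $\sqrt{\KL(p\|q)}$ \cite{gao}, and this is an
upper bound for sub-Gaussian rewards \cite{mroueh}. The main theorem of Monteiro Paes
et al.\ \cite{source} gives the exact value:
\[
  \EE_p[r]-\EE_q[r]=\lambda\,\JD(q\|p),
  \qquad \JD(q\|p)\triangleq\KL(p\|q)+\KL(q\|p).
\]
Their calculation is brief because it begins with a quoted formula for $p$, the
solution of the Gibbs variational problem. The hypothesis that $p$ is optimal enters
only through that quotation. The formula introduces an exponential and a normalizing
constant, and the calculation then removes both.

\textbf{The Limit of Alignment from One Derivative.}
We introduce neither. At the optimum, moving probability from a response $y$ to a
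response $z$ has no first-order effect. Written out, this says
\begin{equation}
  r(y)-r(z)=\lambda\log\frac{p(y)}{q(y)}+\lambda\log\frac{q(z)}{p(z)}.
  \label{eq:pair}
\end{equation}
Draw $y$ from the aligned model and $z$ from the base model. The left side averages to
the reward gain, and the two logarithms average to the two KL divergences.

\textbf{Proxy Rewards and Ensembling.}
The longest proof in \cite{source} bounds the loss caused by aligning to an inexact
reward, and their guarantee for reward ensembles rests on it. Starting from
\eqref{eq:pair}, we prove each of these two results in a paragraph.

This paper contributes the following.
\begin{itemize}
  \item \textbf{A direct proof of the limit.} We prove the main theorem of
  \cite{source} at full strength using only one-variable calculus
  (Theorem~\ref{thm:main}). The proof does not depend on our other results.
  \item \textbf{Why the closed form is unnecessary.} With finitely many responses, the
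  identity holds for the best policy on any line through the base model, even though
  the closed form can fail for that policy (Proposition~\ref{prop:line}).
  \item \textbf{Shorter proofs for proxy rewards.} We recover the Lipschitz bound of
  \cite{source} (Proposition~\ref{prop:lip}) and sharpen their ensembling rate
  (Theorem~\ref{thm:ens}).
\end{itemize}

\section{Background}
\label{sec:background}

\textbf{Language and reward models.}
As in \cite{source}, a language model assigns to each query a distribution over text
sequences, which form a countable set. The alignment objective is an average of
separate objectives, one for each query, so we fix a query and drop it from the
notation. We write $q$ for the base model, $\calS=\{y:q(y)>0\}$ for its support, and
$r:\calS\to\mathbb{R}$ for an arbitrary reward. A \emph{policy} is a distribution on
$\calS$. Any other distribution has infinite divergence from $q$.

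\textbf{KL-regularized alignment.}
For $\lambda>0$, and with $0\log0=0$, the objective is
\begin{equation}
  F(\pi)\triangleq\EE_\pi[r]-\lambda\KL(\pi\|q)
  =\sum_{y\in\calS}\pi(y)\Bigl(r(y)-\lambda\log\frac{\pi(y)}{q(y)}\Bigr).
  \label{eq:objective}
\end{equation}
A \emph{solution} is a maximizer of $F$ among policies whose expected reward and
divergence from $q$ are finite. Appendix~\ref{app:main} also covers the broader
reading in which only the series on the right has to converge.

\textbf{The closed form.}
The usual way to solve \eqref{eq:objective} is to define
\begin{equation}
  Z=\EE_q\bigl[e^{r/\lambda}\bigr],\qquad \gamma=q\,e^{r/\lambda}/Z,
  \label{eq:tilt}
\end{equation}
and, provided $Z<\infty$, to check that
\begin{equation}
  F(\pi)=\lambda\log Z-\lambda\KL(\pi\|\gamma).
  \label{eq:gibbs}
\end{equation}
Since $\KL(\pi\|\gamma)\ge0$ with equality only at $\pi=\gamma$, the maximizer is
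$\gamma$. See \cite[App.~A.1]{dpo} or \cite[Prop.~6]{tomihari}, and see
\cite{dymetman} for a recent treatment built on one KL identity. Another common
derivation solves the stationarity equations of a Lagrangian, as in
\cite[Prop.~3]{nicolicioiu}.

\textbf{Earlier forms of the limit.}
The identity for $\gamma$ predates \cite{source}. It is a case of the classical
formula for the Jeffreys divergence within an exponential family
\cite[Eq.~(12)]{nielsen}. Perlaza et al.\ \cite{perlaza} obtained it for regularized
empirical risk minimization, and Perlaza and Bisson \cite[Lemmas~1--3]{variations}
gave a general version. Daunas et al.\ \cite{daunas} studied the analogous gap under
$f$-divergence penalties. These works start from an explicit form of the
distribution. In contrast, we start from the fact that it is optimal.

\textbf{Exchange arguments.}
Shifting a small amount between two coordinates is the classical way to show that
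marginal returns agree at an optimal allocation, a fact known as Gibbs' lemma
\cite{danskin}. Equation~\eqref{eq:pair} is also known: Rafailov et al.\ \cite{dpo}
derive it from \eqref{eq:tilt} and base direct preference optimization on it. We
claim neither idea. Our observation is that the exchange derivative is already the
Jeffreys identity before averaging, so the passage through \eqref{eq:tilt} and
\eqref{eq:gibbs} can be deleted.

\section{The Limit of Alignment from First-Order Optimality}
\label{sec:limit}

This section states the limit and then shows how little optimality it requires. The
proofs are in Appendix~\ref{app:main}.

\subsection{Exchanging Probability Between Two Responses}

\begin{restatable}[Limit of Alignment, after Monteiro Paes et al.]{theorem}{mainThm}
\label{thm:main}
If $p$ is a solution of \eqref{eq:objective}, then
\[
  \EE_p[r]-\EE_q[r]=\lambda\,\JD(q\|p).
\]
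\end{restatable}

Theorem~\ref{thm:main} is the theorem titled ``Information-Theoretic Limits of
Alignment'' in \cite{source}. It assumes nothing about $q$ or $r$ beyond the existence
of the solution, and it is an equality in $[0,\infty]$. The generality costs nothing
in our proof: an exchange alters only two terms of \eqref{eq:objective}, so we never
differentiate an infinite series.

\subsection{Optimality Along a Single Line}

An exchange from $y\sim p$ to $z\sim q$ moves the policy, on average, in the direction
$q-p$. This suggests that only the line through the two models matters. That is true
when $\calS$ is finite, as it is under any cap on response length.

\begin{restatable}[One Line Suffices]{proposition}{lineProp}
\label{prop:line}
Let $\calS$ be finite. If a policy $p$ maximizes $F$ among the policies of the form
$q+t(p-q)$, $t\in\mathbb{R}$, then $\EE_p[r]-\EE_q[r]=\lambda\,\JD(q\|p)$.
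\end{restatable}

Proposition~\ref{prop:line} explains why the Jeffreys divergence appears. Along this
line, the reward gain is the slope of the expected reward, and \emph{the Jeffreys
divergence is the slope of the KL divergence at $p$}.

The hypothesis does not imply the closed form. For example, take $q$ uniform on three
responses and $r=(1,0,0)$. The best policy on the line through $q$ in direction
$(1,-1,0)$ satisfies the identity. It gives the third response probability $1/3$,
whereas $\gamma$ gives it $1/(2+e^{1/\lambda})$.

\section{Proxy Rewards and Reward Ensembling}
\label{sec:proxy}

We now compare the solution $p$ for a gold reward $r^*$ with the solution $\tilde p$
for a proxy reward $\tilde r$. Following \cite{source}, we take both rewards to be
bounded and call $\calN=\tilde r-r^*$ the preference residual. Both solutions then
exist, by \eqref{eq:gibbs}. The proofs are in Appendix~\ref{app:proxy}.

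\subsection{The Cost of a Proxy Reward}

\begin{restatable}[Lipschitz Bound, after Monteiro Paes et al.]{proposition}{lipProp}
\label{prop:lip}
If $|r^*|,|\tilde r|\le B$, then
\[
  \bigl|\EE_p[r^*]-\EE_{\tilde p}[r^*]\bigr|
  \le\frac{e^{2B/\lambda}}{\lambda}\,\Var_q(r^*)^{1/2}\,\|\calN\|_{L^2(q)}.
\]
\end{restatable}

The proof in \cite{source} interpolates between the rewards, differentiates the
resulting policies, and integrates a second derivative of the log-partition function.
We replace these steps by the fact that the logarithm has slope at least $1/W$ on
$(0,W]$. The two uses of Cauchy--Schwarz that remain are theirs.

\subsection{The Benefit of an Ensemble}

In \cite{source}, the $O(n^{-1/2})$ rate for an ensemble of $n$ rewards is deduced from
the Lipschitz bound and inherits its constant. A direct argument avoids the factor
$e^{2B/\lambda}$.

\begin{restatable}[Rate for Reward Ensembles]{theorem}{ensThm}
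\label{thm:ens}
Let $r_1,\dots,r_n$ be independent random rewards with $|r_i|\le B$ and
$\EE[r_i(y)]=r^*(y)$ for all $y$. For the proxy $\tilde r=\frac1n\sum_i r_i$,
\[
  \EE\,\bigl|\EE_p[r^*]-\EE_{\tilde p}[r^*]\bigr|\le\frac{B^2}{\lambda\sqrt n},
\]
where $\EE$ without a subscript averages over the ensemble.
\end{restatable}

\section{Final Discussion}

\textbf{Conclusion.}
The shortest complete proof of Theorem~\ref{thm:main} that we can assemble from the
work cited in Section~\ref{sec:background} has four steps:
\begin{enumerate}
  \item Establish $Z<\infty$ and construct $\gamma$. Finiteness is usually assumed.
  For unbounded rewards, deducing it from the existence of a solution takes a separate
  argument.
  \item Verify the variational identity \eqref{eq:gibbs}.
  \item Apply the information inequality, with its equality case, to get $p=\gamma$.
  \item Average $\log(\gamma/q)$ under both models, so that $\log Z$ cancels.
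\end{enumerate}
Our proof replaces the first three steps by one derivative, and in the fourth it has no
constant to cancel. The Lagrangian route rests on the same first-order condition as
ours. However, it introduces a multiplier and solves for $p$, and it needs a separate
justification at the boundary of the simplex and for infinite $\calS$. In our proof,
the derivative that gives the identity also excludes the boundary.

\textbf{Implications and Future Work.}
Proposition~\ref{prop:line} shows that a policy can satisfy the Jeffreys identity
without solving \eqref{eq:objective}. Checking the identity on a trained model
therefore does not certify that the model is optimal. For a positive policy on a finite
set, the difference between the two sides is the slope of $F$ in the direction away
from the base model. It would be interesting to measure this slope during training.

\textbf{Limitations.}
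The earlier proofs are already short, and our saving concerns the whole argument from
optimality to the identity. A reader who takes \eqref{eq:tilt} as given needs only
step~4, which is essentially our last line. Unlike \eqref{eq:gibbs}, our proof does not
produce a solution; existence is the hypothesis of the theorem. Finally, we use the
fact that text is discrete, and we do not treat continuous outputs.

\clearpage
\appendix
\begin{center}
{\Large\bfseries Supplementary Material}
\end{center}

\section{Preliminaries and Notation}

\paragraph{Preliminaries.}
Appendix~\ref{app:main} proves the results of Section~\ref{sec:limit} and relies on no
cited result. Appendix~\ref{app:proxy} proves those of Section~\ref{sec:proxy}. The
proof of Theorem~\ref{thm:ens} uses two standard inequalities \cite{blm}:
\begin{itemize}
  \item \emph{Hoeffding's lemma.} If $|X|\le B$, then
  $\EE\,e^{s(X-\EE X)}\le e^{s^2B^2/2}$ for every real $s$.
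  \item \emph{Pinsker's inequality.} Any two distributions satisfy
  $\sum_y|\pi(y)-\pi'(y)|\le\sqrt{2\KL(\pi\|\pi')}$.
\end{itemize}

\paragraph{Notation Table.}
Our symbols correspond to those of \cite{source} as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
\textbf{Symbol} & \textbf{Meaning} & \textbf{In \cite{source}}\\
\midrule
$q$ & base model & $\pi_{\mathrm{base}}(\cdot\mid\mathbf{x})$\\
$r$ & reward & $r(\mathbf{x},\cdot)$\\
$p$ & model aligned to $r$ (to $r^*$ in Section~\ref{sec:proxy})
    & $\pi_{r,\lambda}(\cdot\mid\mathbf{x})$\\
$\tilde p$ & model aligned to the proxy $\tilde r$
    & $\pi_{\tilde r,\lambda}(\cdot\mid\mathbf{x})$\\
\bottomrule
\end{tabular}
\end{center}

\section{Theoretical Results and Proofs}

\subsection{Proofs for Section~\ref{sec:limit}}
\label{app:main}

\mainThm*
\begin{proof}
Take distinct $y,z\in\calS$ with $p(y)>0$, and move mass $t$ from $y$ to $z$. Only two
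terms of \eqref{eq:objective} change. They are continuous in $t$, and for
$-p(z)<t<p(y)$ their sum has derivative
\[
  r(z)-r(y)+\lambda\log\frac{p(y)-t}{q(y)}+\lambda\log\frac{q(z)}{p(z)+t}.
\]
If $p(z)$ were $0$, this would tend to $+\infty$ as $t\downarrow0$, and a small move
would increase $F$. So $p(z)>0$, the maximum at $t=0$ is interior, and the derivative
vanishes there:
\[
  r(y)-r(z)=\lambda\log\frac{p(y)}{q(y)}+\lambda\log\frac{q(z)}{p(z)}.
\]
This also holds when $y=z$. Averaging over $y\sim p$ and then over $z\sim q$ gives
\[
  \EE_p[r]-\EE_q[r]=\lambda\KL(p\|q)+\lambda\KL(q\|p).\qedhere
\]
\end{proof}

\paragraph{Infinite values.}
No integrability assumption is hidden in the last step. The first average is finite by
the definition of a solution. After it, the right side is a constant plus
$\lambda\log(q(z)/p(z))$, whose mean under $q$ is defined because
$\KL(q\|p)\in[0,\infty]$ always is. Hence $\EE_q[r]$ exists, and it equals $-\infty$
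exactly when $\KL(q\|p)=\infty$.

One could also admit policies with $\KL(\pi\|q)=\infty$ for which the single series in
\eqref{eq:objective} converges absolutely. The derivation of \eqref{eq:pair} is
unchanged. If the maximizer is such a policy, averaging \eqref{eq:pair} over $y$ alone
gives $\EE_p[r]=+\infty$, and averaging over $z$ alone gives $\EE_q[r]<+\infty$. The
theorem then holds with both sides equal to $+\infty$.

\lineProp*
\begin{proof}
Put $\pi_t=q+t(p-q)$. Since $\sum_y(p(y)-q(y))=0$, wherever $\pi_t$ is positive we have
\[
  \frac{d}{dt}F(\pi_t)
  =\EE_p[r]-\EE_q[r]-\lambda\sum_{y\in\calS}\bigl(p(y)-q(y)\bigr)
   \log\frac{\pi_t(y)}{q(y)}.
\]
If $p$ vanished somewhere, this would tend to $-\infty$ as $t\uparrow1$, contradicting
maximality at $t=1$. So $p$ is positive. As $\calS$ is finite, $\pi_t$ is a policy for
all $t$ near $1$, and the derivative vanishes at $t=1$. At that point the sum equals
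$\JD(q\|p)$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:proxy}}
\label{app:proxy}

By \eqref{eq:pair}, both $r^*-\lambda\log(p/q)$ and $\tilde r-\lambda\log(\tilde p/q)$
are constant on $\calS$. Therefore
\begin{equation}
  \log(\tilde p/p)=\calN/\lambda-c
  \label{eq:ratio}
\end{equation}
for a constant $c$, and $\sum_y\tilde p(y)=1$ forces
$c=\log\EE_p[e^{\calN/\lambda}]$.

\lipProp*
\begin{proof}
Let $w=p/q$, $\tilde w=\tilde p/q$ and $W=e^{2B/\lambda}$, and take all norms in
$L^2(q)$. By \eqref{eq:pair}, $w(y)\le W w(z)$, and averaging over $z\sim q$ gives
$w\le W$. Likewise $\tilde w\le W$. For $a,b\in(0,W]$ we have
$(a-b)^2\le W(a-b)\log(a/b)$. Together with \eqref{eq:ratio} and
$\EE_q[\tilde w-w]=0$, this gives
\[
  \|\tilde w-w\|^2
  \le\frac W\lambda\,\EE_q\bigl[(\tilde w-w)\calN\bigr]
  \le\frac W\lambda\,\|\tilde w-w\|\,\|\calN\|.
\]
Hence $\|\tilde w-w\|\le(W/\lambda)\|\calN\|$. To finish, apply Cauchy--Schwarz to
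\[
  \EE_p[r^*]-\EE_{\tilde p}[r^*]
  =\EE_q\bigl[(w-\tilde w)(r^*-\EE_q[r^*])\bigr].\qedhere
\]
\end{proof}

\ensThm*
\begin{proof}
For each $y$ we have $\EE[\calN(y)]=0$. Independence and Hoeffding's lemma with
$s=1/(n\lambda)$ give $\EE[e^{\calN(y)/\lambda}]\le e^{B^2/(2n\lambda^2)}$. By
\eqref{eq:ratio}, $\KL(p\|\tilde p)=c-\EE_p[\calN]/\lambda$. Since $p$ is not random,
Jensen's inequality yields
\[
  \EE\bigl[\KL(p\|\tilde p)\bigr]=\EE[c]
  \le\log\EE_p\EE\bigl[e^{\calN/\lambda}\bigr]\le\frac{B^2}{2n\lambda^2}.
\]
Finally $|r^*|\le B$, so Pinsker's and Jensen's inequalities give
\[
  \EE\,\bigl|\EE_p[r^*]-\EE_{\tilde p}[r^*]\bigr|
  \le B\sqrt{2\,\EE\bigl[\KL(p\|\tilde p)\bigr]}\le\frac{B^2}{\lambda\sqrt n}.\qedhere
\]
\end{proof}

\end{document}
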